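# Weber's Problem with Attraction and Repulsion in Arbitrary Dimension: Polynomial Discretization for Rectilinear Gauges and Disjoint Forbidden Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A new facility is to be placed in a box $Q\subseteq\mathbb R^d$, outside $K$ forbidden axis-parallel boxes. The objective is a sum of rectilinear distances with positive and negative weights, assumed bounded below on $Q$. The dimension is part of the input. There may be exponentially many local minima, and even for disjoint forbidden boxes the feasible region need not be a union of polynomially many boxes.

We prove that the problem still has a polynomial discretization. If no point lies in more than $c$ forbidden boxes, then at most $2(dK+1)^{13c}$ feasible points dominate all others in all $d$ coordinate costs simultaneously. For fixed $c$ they can be listed in polynomial time. An exponent linear in $c$ is necessary. As a special case, a disjoint DNF has only polynomially many minimal false points.

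A second algorithm minimizes the Weber objective for disjoint boxes and $M$ existing facilities in $O(d(M\log M+K^4))$ operations. With disjoint convex polytopes in place of boxes, the problem is strongly NP-hard for three existing facilities.

**Keywords:** location theory, global optimization, forbidden regions, finite dominating sets, Boolean functions

## 1 Introduction

Let $Ex_1,\dots,Ex_M\in\mathbb R^d$ be existing facilities. Each has a gauge $\gamma_m$ and a weight $w_m$, which is positive if $Ex_m$ attracts the new facility and negative if it repels it. A location $X$ costs

$$f(X)=\sum_{m=1}^M w_m\,\gamma_m(X-Ex_m).$$

The restricted Weber problem with attraction and repulsion asks for the minimum of $f$ over the set $\mathcal F$ that remains when a forbidden region $\mathcal R$ is removed.

Nickel and Dudenhöffer [18] solved the planar problem for polyhedral gauges by reducing it to polynomially many candidate points. They named several new facilities and higher dimensions as the next questions. We ask whether a polynomial discretization survives when the dimension is unbounded.

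We consider rectilinear gauges, for which $f(X)=f_1(x_1)+\dots+f_d(x_d)$. The unrestricted problem is then easy. So is the convex problem with disjoint open forbidden boxes, because it suffices to search the facets of the box containing an unrestricted optimum. The difficulty comes from combining repulsion with forbidden regions:

- The method of [18] inspects all local minima of $f$, and three existing facilities can produce $2^d$ of them (Example 3.1).
- Decomposing $\mathcal F$ does not help. The complement of $K$ disjoint boxes can require $2^{K-1}$ boxes (Example 3.2).

Our main result, Theorem 3.7, concerns $K$ forbidden boxes of which at most $c$ share a point. Provided the $f_i$ are bounded below, it gives a set of at most $2(dK+1)^{13c}$ feasible points such that every feasible $Y$ is matched by a member $X$ with

$$f_i(x_i)\le f_i(y_i)\qquad\text{for all } i=1,\dots,d.$$

For fixed $c$ this set is computable in polynomial time. So the problem with the $d$ criteria $f_1,\dots,f_d$ has polynomially many nondominated vectors, with an exponent independent of the number of criteria. The same set solves the Weber problem and every other problem whose objective is a nondecreasing function of the $f_i$.

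Earlier work falls into two groups. The first belongs to location theory. Negative weights were studied in [7] and [9], and forbidden regions in [11]. Both appear together, in the plane, in [18]. A restricted two-facility problem in $\mathbb R^d$ is treated in [17]. With an unbounded number of new facilities, the planar rectilinear problem with forbidden regions is APX-hard [16].

The second group concerns the cube $\{0,1\}^d$, where disjoint boxes are the terms of a disjoint DNF. Whether they leave a point uncovered can be decided by counting [15]. Linear optimization is polynomial if the boxes are single points [2]. Shellable DNFs, which have disjoint forms of a special kind, can be dualized in polynomial time [5]. The standard tool for general disjoint families is the halving argument of Yannakakis [20], which yields quasi-polynomial bounds. We know of no earlier bound on the number of minimal uncovered points that is polynomial in both $d$ and $K$.

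Section 2 fixes the model and reduces it to a grid. Section 3 proves the discretization theorem. Section 4 gives a faster method for the sum objective. On a bounded domain, that method also handles a fixed number of new facilities and sums of polyhedral gauges on coordinate blocks of fixed size. Section 5 shows that other forbidden regions make the problem hard, and Section 6 concludes.

## 2 Definitions and basic concepts

### 2.1 Classification

We use the scheme of [12]. Its five positions give the number of new facilities, the space, special features, the distance and the objective. Our main problem is

$$1/\mathbb R^d/\mathcal R,\ w_m\gtrless0/\gamma^{\rm rect}/\textstyle\sum .$$

### 2.2 About the forbidden region

A *box* is a product of $d$ intervals, called its *sides*. Each end of a side may be open, closed or infinite. We are given a nonempty closed box $Q=Q_1\times\dots\times Q_d$ and forbidden boxes $R_1,\dots,R_K$, where $K\ge1$. We put

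$$\mathcal F=\operatorname{cl}\bigl(Q\setminus(R_1\cup\dots\cup R_K)\bigr).$$

The boxes have *depth at most* $c$, where $c\ge1$, if no point of $Q$ lies in more than $c$ of them. Disjoint boxes have depth at most one.

This covers both usual conventions for boundaries. If the $R_k$ are open, taking the closure changes nothing. If $\mathcal R$ is a union of full-dimensional compact boxes with disjoint interiors, replace each side $[l,u]$ by $[l,u)$. The boxes become disjoint, and for $Q=\mathbb R^d$ we obtain $\mathcal F=\mathbb R^d\setminus\operatorname{int}(\mathcal R)$, as in [18].

### 2.3 About the distances and the objective

A gauge is *rectilinear* if it has the form

$$\gamma(X)=\sum_{i=1}^d\max\{\alpha_ix_i,\,-\beta_ix_i\},\qquad \alpha_i,\beta_i>0 .$$

The coefficients may differ from facility to facility. Then $f(X)=\sum_i f_i(x_i)$, where each $f_i$ is piecewise linear with at most $M$ breakpoints.

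For rectilinear gauges we assume throughout that every $f_i$ is bounded below on $Q_i$. This holds if $Q$ is bounded. It also holds if all gauges equal $l_1$ and $\sum_m w_m\ge0$. Each $f_i$ then attains a minimum on every nonempty closed subinterval of $Q_i$.

A set $\mathcal I\subseteq\mathcal F$ is *dominating* if for each $Y\in\mathcal F$ there is an $X\in\mathcal I$ with $f_i(x_i)\le f_i(y_i)$ for all $i$.

### 2.4 The ranked grid

The endpoints of the $i$-th sides of the forbidden boxes cut $Q_i$ into at most $4K+1$ *pieces*. These are the endpoints lying in $Q_i$ and the components of the remainder. Let $P_i$ be the set of pieces, ordered from left to right.

For each piece $a$ choose a minimizer $\xi(a)$ of $f_i$ on the closure of $a$. Rank the pieces by the values $f_i(\xi(a))$, breaking ties arbitrarily. A piece earlier in this ranking is called *better*. Sorting and sweeping each axis yields these data in $O(d(M+K)\log(M+K))$ operations.

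In general, a *ranked grid* is a product $G=P_1\times\dots\times P_d$ of finite sets, each with two linear orders: a left-to-right order and a ranking. Intervals and boxes in $G$ always refer to the left-to-right orders. We use the following terms.

- We write $q\preceq p$ if, for every $i$, the element $q_i$ equals $p_i$ or is better than $p_i$.
- A grid point is *free* if it lies in no forbidden box.
- A free point $p$ is *minimal* if no other free point $q$ satisfies $q\preceq p$.
- The *bottom* of a nonempty box is the point formed by the best elements of its sides.

In our application a grid point $p$ stands for the cell $p_1\times\dots\times p_d$. Each cell lies inside or outside each $R_k$. Thus the $R_k$ become boxes in $G$ of depth at most $c$, and $\mathcal F$ is the union of the closures of the free cells. Put $\xi(p)=(\xi(p_1),\dots,\xi(p_d))$.

**Lemma 2.1.** *The points $\xi(p)$ with $p$ minimal form a dominating set.*

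**Proof.** These points belong to $\mathcal F$. Any $Y\in\mathcal F$ lies in the closure of a free cell $q$, and there is a minimal $p\preceq q$. Then $f_i(\xi(p_i))\le f_i(\xi(q_i))\le f_i(y_i)$ for every $i$. □

The *left guard* of $a\in P_i$ is the nearest element to the left of $a$ that is better than $a$. The *right guard* is defined symmetrically. Either may fail to exist. The definition gives the following fact.

**Lemma 2.2.** *If an interval contains $a$ and no guard of $a$, then $a$ is its best element.*

## 3 Solving $1/\mathbb R^d/\mathcal R,\ w_m\gtrless0/\gamma^{\rm rect}/\sum$

**Theorem 3.1.** *A $d$-dimensional ranked grid with $K$ forbidden boxes of depth at most $c$ has at most $2(dK+1)^{13c}$ minimal points. They can be listed in time polynomial in $(dK+1)^c$ and $\max_i|P_i|$.*

The proof has three steps. First, a minimal point differs in only logarithmically many coordinates from one of a few known points. Second, however its coordinates are weighted, half of the weight can be read off from another short list. Third, a counting argument shows that few points have both properties.

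### 3.1 Minimal points are close to bottoms

For $S\subseteq\{1,\dots,K\}$ let $R_S=\bigcap_{k\in S}R_k$, with $R_\emptyset=G$. Let $\mathcal S$ be the family of index sets with $R_S\ne\emptyset$, and put

$$L=|\mathcal S|\le(K+1)^c,\qquad s=\lfloor\log_2L\rfloor .$$

Let $\mathcal B$ be the set of bottoms of the boxes $R_S$ with $S\in\mathcal S$.

**Lemma 3.2.** *For every minimal point $p$ there is a $b\in\mathcal B$ with $b\preceq p$ that differs from $p$ in at most $s$ coordinates.*

**Proof.** Let $\mu_i$ be the signed measure on $P_i$ with mass $1$ at $p_i$ and mass $-\frac12$ at each guard of $p_i$. Let $\mu$ be the product of the $\mu_i$.

Every point $q$ in the support of $\mu$ satisfies $q\preceq p$. Since $p$ is minimal, it is the only free point in the support. So the set of free points has measure $1$, and inclusion–exclusion gives

$$1=\sum_{S\in\mathcal S}(-1)^{|S|}\mu(R_S).$$

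Hence some box $R_S=B_1\times\dots\times B_d$ satisfies

$$\prod_{i=1}^d|\mu_i(B_i)|\ge\frac1L .\tag{3.1}$$

An interval containing both guards of $p_i$ also contains $p_i$. The following table therefore lists all cases.

| Among $p_i$ and its guards, $B_i$ contains | $\mu_i(B_i)$ |
|---|---|
| $p_i$ only | $1$ |
| $p_i$ and one guard | $1/2$ |
| one guard only | $-1/2$ |
| $p_i$ and two guards, or nothing | $0$ |

By (3.1), the last case does not occur, and the two middle cases occur in at most $s$ coordinates altogether. Let $b$ be the bottom of $R_S$. In the first case $b_i=p_i$ by Lemma 2.2. In the middle cases $B_i$ contains a guard, so $b_i$ is better than $p_i$. □

Trying all choices for the $s$ exceptional coordinates would take quasi-polynomial time. The next two steps remove this loss.

### 3.2 Recovering half of the coordinates

We need a known fact about digraphs (see [13]), and include its short proof.

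**Lemma 3.3.** *A loopless digraph with nonnegative vertex weights $\omega$ has an independent set which, together with its out-neighbors, carries at least half of the total weight.*

**Proof.** Every arc contributes once with each sign to

$$\sum_v\omega(v)\bigl(\omega(N^+(v))-\omega(N^-(v))\bigr),$$

so this sum is zero. Hence some vertex $v$ has $\omega(N^+(v))\ge\omega(N^-(v))$. Select $v$, and delete it together with all its in- and out-neighbors. The set $\{v\}\cup N^+(v)$ carries at least half of the deleted weight. Apply induction to the remaining digraph. □

The *right flip* of a forbidden box in coordinate $i$ is obtained by replacing its $i$-th side with the set of all elements to the right of that side. *Left flips* are defined symmetrically. There are at most $dK$ flips of each kind.

Let $\mathcal E$ be the set of bottoms of all nonempty intersections of at most $2c$ right flips and at most $2c$ left flips. The intersection of no flips is $G$. Then

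$$|\mathcal E|\le(dK+1)^{4c}.$$

The next proof orients the conflicts between boxes that cover neighbors of a free point. Arguments of this kind are used for unambiguous certificates in [3].

**Lemma 3.4.** *Let $p$ be minimal and let $\omega_1,\dots,\omega_d\ge0$. There is an $e\in\mathcal E$ with $e\preceq p$ and*

$$\sum_{i:\ e_i=p_i}\omega_i\ \ge\ \frac12\sum_{i=1}^d\omega_i .$$

**Proof.** Let $V$ be the set of coordinates $i$ in which $p_i$ has a left guard $\lambda_i$. For $i\in V$, replacing $p_i$ by $\lambda_i$ gives a point that is not free. Choose a forbidden box $R^i$ containing that point.

Since $p\notin R^i$, the $i$-th side of $R^i$ contains $\lambda_i$ but not $p_i$. Every other side contains the corresponding coordinate of $p$. In particular, the boxes $R^i$ are distinct. The right flip $H^i$ of $R^i$ in coordinate $i$ contains $p$, and its $i$-th side does not contain $\lambda_i$.

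Define a digraph on $V$. For $j\ne i$, draw an arc $j\to i$ if the $i$-th side of $R^j$ does not contain $\lambda_i$. This side is also the $i$-th side of $H^j$.

Suppose that $U\subseteq V$ is independent. Replace $p_i$ by $\lambda_i$ for all $i\in U$ simultaneously. The resulting point lies in every $R^j$ with $j\in U$. Therefore $|U|\le c$.

Apply Lemma 3.3 to this digraph. Then apply it again to the subdigraph of vertices that are neither selected nor out-neighbors of a selected vertex. In total we select at most $2c$ vertices $j$. The intersection of their flips $H^j$ contains $p$. The coordinates $i\in V$ in which its side still contains $\lambda_i$ carry at most a quarter of the total weight.

The same argument for right guards gives at most $2c$ left flips. Let $H$ be the intersection of all the selected flips, and let $e\in\mathcal E$ be its bottom. Since $p\in H$, we have $e\preceq p$. Outside a set of coordinates carrying at most half of the weight, the $i$-th side of $H$ contains no guard of $p_i$. There $e_i=p_i$ by Lemma 2.2. □

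### 3.3 Counting half-covered sets

Let $\mathcal A$ be a family of subsets of a finite set $\mathcal U$. Call $D\subseteq\mathcal U$ *half-covered* by $\mathcal A$ if for every $\omega:D\to\mathbb R_{\ge0}$ there is an $A\in\mathcal A$ with $A\subseteq D$ and $\omega(A)\ge\omega(D)/2$.

The following bound is a variant of Shearer's entropy inequality [8] in which the cover may depend on the set being counted.

**Lemma 3.5.** *At most $4^t|\mathcal A|^2$ sets of size $t$ are half-covered by $\mathcal A$.*

**Proof.** Suppose there are $T\ge1$ such sets. Order $\mathcal U$, and write each of them as an increasing sequence $D=(u_1,\dots,u_t)$. Let $n(u_1,\dots,u_j)$ be the number of these sequences that begin with $u_1,\dots,u_j$, and put

$$\pi_j(D)=\frac{n(u_1,\dots,u_j)}{n(u_1,\dots,u_{j-1})}.$$

Then $\prod_j\pi_j(D)=1/T$.

Give $u_j$ the weight $-\log\pi_j(D)\ge0$. Choose $A\in\mathcal A$ with $A\subseteq D$ carrying at least half of the weight. Let $I\subseteq\{1,\dots,t\}$ be the set of positions that $A$ occupies in $D$, and call $(A,I)$ the *label* of $D$. We have

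$$\prod_{j\notin I}\pi_j(D)\ge T^{-1/2}.\tag{3.2}$$

Fix a label $(A,I)$, and generate a random sequence from left to right. At a position in $I$, take the next element of $A$. At a position $j\notin I$, take $u$ with probability $n(u_1,\dots,u_{j-1},u)/n(u_1,\dots,u_{j-1})$. Abort if a prefix with $n=0$ is reached.

A set $D$ with this label is generated with probability equal to the left side of (3.2). So at most $T^{1/2}$ sets have this label. There are at most $2^t|\mathcal A|$ labels, and hence $T\le2^t|\mathcal A|\,T^{1/2}$. □

Now fix $b\in\mathcal B$. Let $\mathcal U_b$ be the set of pairs $(i,a)$ such that $a\in P_i$ is worse than $b_i$. For a grid point $q$ put

$$\Delta_b(q)=\{(i,q_i):\ q_i\text{ is worse than }b_i\}.$$

A point $q\succeq b$ is determined by $\Delta_b(q)$. Let $\mathcal A_b$ consist of all subsets of those sets $\Delta_b(e)$, $e\in\mathcal E$, that have at most $s$ elements. Then

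$$|\mathcal A_b|\le2^s|\mathcal E|\le L|\mathcal E|.$$

**Lemma 3.6.** *Let $p$ be minimal and let $b$ be as in Lemma 3.2. Then $D=\Delta_b(p)$ has at most $s$ elements and is half-covered by $\mathcal A_b$.*

**Proof.** The size bound is Lemma 3.2. Given weights on $D$, transfer them to the corresponding coordinates and give all other coordinates weight zero. Let $e\preceq p$ be supplied by Lemma 3.4.

If $e_i$ is worse than $b_i$, then so is $p_i$. Thus $|\Delta_b(e)|\le s$, and $A=\Delta_b(e)\cap D$ belongs to $\mathcal A_b$. This set consists of all $(i,p_i)\in D$ with $e_i=p_i$, so it carries at least half of the weight. □

### 3.4 The algorithm and its consequences

**Algorithm 3.1.** *(Listing all minimal points)*

1. Compute $\mathcal B$, $\mathcal E$ and the families $\mathcal A_b$.
2. For each $b\in\mathcal B$ put $\mathcal D_0=\{\emptyset\}$. For $t=1,\dots,s$, extend each member of $\mathcal D_{t-1}$ by one new element of $\mathcal U_b$ in all possible ways. Let $\mathcal D_t$ consist of the resulting sets that are half-covered by $\mathcal A_b$.
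3. For every set $D$ obtained for $b$ that has at most one element per coordinate, form the point $q\succeq b$ with $\Delta_b(q)=D$.
4. Discard the points that are not free.

**Output:** the $\preceq$-minimal points among those that remain.

**Proof of Theorem 3.1.** The family $\mathcal A_b$ is closed under taking subsets. Hence every subset $D'$ of a half-covered set is half-covered: extend the weights by zero and intersect the covering set with $D'$. So Step 2 finds all half-covered sets of size at most $s$.

By Lemma 3.6, every minimal point is formed in Step 3. Every other free point lies above a minimal one, so the output is correct.

By Lemma 3.5, the total number of sets kept in Step 2 is at most

$$L\sum_{t=0}^s4^t\,(L|\mathcal E|)^2\ \le\ \tfrac43L^5|\mathcal E|^2\ \le\ 2(dK+1)^{13c}.$$

It remains to test whether a nonempty set $D$ is half-covered. This holds exactly when the linear program

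$$\min\{z:\ \omega\ge0,\ \ \omega(D)=1,\ \ \omega(A)\le z\ \text{ for all }A\in\mathcal A_b,\ A\subseteq D\}$$

has value at least $1/2$. The program has at most $s+1$ variables and $O(L)$ constraints, with coefficients $0$ and $\pm1$. All steps therefore run within the stated time. □

Combining Theorem 3.1 with Lemma 2.1 gives the main result.

**Theorem 3.7.** *Let the gauges be rectilinear, let each $f_i$ be bounded below on $Q_i$, and let the $K$ forbidden boxes have depth at most $c$. Then there is a dominating set $\mathcal I$ with*

$$|\mathcal I|\le2(dK+1)^{13c}.$$

*It can be computed with $O(d(M+K)\log(M+K))$ arithmetic operations and comparisons on the data, followed by $(dK+1)^{O(c)}$ steps that use only the ranked grid.*

**Corollary 3.8.** *Under these assumptions, let $\mathcal F\neq\emptyset$. For every function $\Phi$ with values in $\mathbb R\cup\{\infty\}$ that is nondecreasing in each argument, $\mathcal I$ contains a minimizer of $\Phi(f_1(x_1),\dots,f_d(x_d))$ over $\mathcal F$.*

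The sum gives the Weber problem. The same set also handles any number of budget constraints $\sum_i\alpha_if_i(x_i)\le\beta$ with $\alpha\ge0$, and the worst case over a list of nonnegative weightings of the coordinates.

**Remark.** The size bound uses only that each $f_i$ attains its minima on closed subintervals of $Q_i$. For example, let $Q$ be bounded and take $f_i(t)=|t-a_i|$ for all $i$, or $f_i(t)=-|t-a_i|$ for all $i$. We obtain one list that contains a nearest, respectively farthest, feasible point from $(a_1,\dots,a_d)$ for every norm depending only on the absolute values of the coordinates.

A DNF is *disjoint* if no assignment satisfies two of its terms.

**Corollary 3.9.** *A disjoint DNF with $K$ terms in $d$ variables has at most $2(dK+1)^{13}$ minimal false points, and the same bound holds for its maximal false points. Both sets can be listed in polynomial time. If the function is monotone, its irredundant monotone CNF therefore has polynomial size and can be computed in polynomial time.*

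**Proof.** Apply Theorem 3.1 to $\{0,1\}^d$ with $c=1$, ranking first $0$ and then $1$ as the better value. The clauses of the irredundant monotone CNF correspond to the maximal false points. □

This extends the polynomial dualization of shellable DNFs [5] to all monotone functions given in disjoint form.

### 3.5 Examples

**Example 3.1.** Let $Q=\mathbb R^d$, let all gauges be $l_1$, and let $\tau\in[0,1)^d$. Place facilities of weight $1$ at $(0,\dots,0)$ and $(1,\dots,1)$. Place a facility of weight $-1$ at the point with coordinates $\theta_i=(1+\tau_i)/2$. Then

$$f_i(t)=|t|+|t-1|-|t-\theta_i|=\min\{1-\theta_i+|t|,\ \theta_i+|t-1|\}.$$

With $C=\sum_i(1-\theta_i)$, this gives

$$f(X)=C+\min_{Z\in\{0,1\}^d}\bigl(\langle\tau,Z\rangle+l_1(X-Z)\bigr).\tag{3.3}$$

Every point of $\{0,1\}^d$ is a local minimum.

A subcube of $\{0,1\}^d$ becomes a box if we replace the sides $\{0\}$, $\{1\}$ and $\{0,1\}$ by $(-\infty,\theta_i)$, $[\theta_i,\infty)$ and $\mathbb R$. Suppose the forbidden boxes arise in this way and all $\tau_i$ are positive. Then every dominating set must contain all inclusion-minimal uncovered $0/1$ points.

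**Example 3.2.** We use the sink function of [6]. Let $K\ge4$ and $d=\binom K2$, and read $0/1$ points as tournaments on $K$ vertices. For each vertex, forbid the subcube in which that vertex is a sink. These subcubes are disjoint. They leave a fraction $1-K2^{1-K}\ge\frac12$ of the cube uncovered.

An uncovered subcube must fix an outgoing arc at every vertex, so it contains at most a fraction $2^{-K}$ of the cube. Hence $\mathcal F$ is not a union of fewer than $2^{K-1}$ boxes.

**Example 3.3.** Let $d$ be odd, and take a regular tournament on the coordinates. Forbid the origin. For each $j$, also forbid the subcube in which $z_j=1$ and $z_l=0$ for all $l$ that beat $j$. These $d+1$ subcubes are disjoint.

A point is uncovered exactly when its support is nonempty and has no unbeaten vertex. Such a support contains a directed cycle, hence a cyclic triangle. The minimal uncovered points are therefore the $(d^3-d)/24$ cyclic triangles. So even disjoint boxes can force a dominating set of size $\Omega(K^3)$.

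**Example 3.4.** Divide the coordinates into $c$ groups of size $d/c$. For each group, forbid the subcube in which all its coordinates vanish. The depth is $c$, and there are $(d/c)^c$ minimal uncovered points. The exponent in Theorem 3.7 must therefore grow linearly with $c$.

## 4 Solving $N/\mathbb R^d/\mathcal R,\ w\gtrless0/\gamma^{\rm split}/\sum$

For the sum objective we need not list the whole dominating set. A faster method is available, and it permits more general distances.

Partition the coordinates into $n$ blocks of size at most $h$. A gauge is *split* if it is a sum of polyhedral gauges, one on each block, each given by the extreme points of its unit ball. For $h=1$ these are the rectilinear gauges. For a single block of size two they are the gauges of [18]. With $N$ new facilities we minimize

$$g(X_1,\dots,X_N)=\sum_{j,m}w_{jm}\gamma_{jm}(X_j-Ex_m)+\sum_{j\ne l}w'_{jl}\gamma'_{jl}(X_j-X_l)$$

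over $\mathcal F^N$. All gauges are split along the same partition, and all weights may have either sign.

The method combines two known techniques. One is the propagation of a basis through a product, as in Raz and Shpilka [19], which was applied to disjoint subcubes in [10]. The other is the use of a minimum-cost basis to represent partial solutions [4]. The case of a linear objective on $\{0,1\}^d$ has been posed as weighted falsifiability of unambiguous DNFs [1], and we claim no priority for that case.

Let $\Sigma_1,\dots,\Sigma_n$ be finite alphabets. Each letter $z$ has a real cost and a vector $a(z)\in\mathrm{GF}(2)^\Lambda$. The cost of a word is the sum of the costs of its letters. Its vector is the entrywise product of their vectors, and the empty word has the all-ones vector. A word in $\Sigma_1\times\dots\times\Sigma_n$ is *admissible* if the entries of its vector sum to $1$.

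**Algorithm 4.1.** *(Cheapest admissible word)*

1. Let $Z_0$ contain only the empty word.
2. For $t=1,\dots,n$, scan the words $vz$ with $v\in Z_{t-1}$ and $z\in\Sigma_t$ in order of nondecreasing cost. Put a word into $Z_t$ if its vector is not in the span of the vectors of the words already there.

**Output:** a cheapest admissible word of $Z_n$, if there is one.

**Lemma 4.1.** *Algorithm 4.1 finds a cheapest admissible word whenever an admissible word exists. Apart from sorting, it needs $O(\Lambda^3\sum_t|\Sigma_t|)$ operations.*

**Proof.** We claim that, for every word $u$ of length $t$, the vector $a(u)$ is a sum of vectors $a(v)$ with $v\in Z_t$ and $\operatorname{cost}(v)\le\operatorname{cost}(u)$. This is clear for $t=0$.

Appending a letter $z$ acts linearly on the vectors and adds the same amount to all costs. So $a(uz)$ is a sum of vectors of scanned words $vz$ that cost no more than $uz$. Each of these vectors is in turn a sum of vectors of retained words of no greater cost. This proves the claim by induction.

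The sum of the entries is a linear function. If $u$ is admissible, at least one of the words $v\in Z_n$ representing it is therefore admissible too. Finally, $|Z_t|\le\Lambda$, and each independence test takes $O(\Lambda^2)$ operations. □

**Theorem 4.2.**

**a)** *For fixed $N$, $h$ and $c$, rational data and bounded $Q$, the problem with split gauges and forbidden boxes of depth at most $c$ is solvable exactly in polynomial time.*

**b)** *For one new facility, rectilinear gauges with $f_i$ bounded below on $Q_i$, and disjoint forbidden boxes, $O(d(M\log M+K^4))$ operations suffice, where $M\ge2$.*

**Proof.** Write $g=g_1+\dots+g_n$, where $g_t$ involves the at most $hN$ variables of block $t$. A letter of $\Sigma_t$ selects a piece for each of these variables. There are at most $(4K+1)^{hN}$ such letters. The cost of a letter is the minimum of $g_t$ over the closure of the product of its pieces.

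These costs can be computed in polynomial time. In fixed dimension, each block gauge can be written in polynomial time as a maximum of linear forms. Take the hyperplanes on which two forms of the same term of $g_t$ agree, together with the walls of the box. The function $g_t$ is affine on each cell of this arrangement. Its minimum is thus attained at one of polynomially many vertices.

A word describes $N$ grid points $p^1,\dots,p^N$. Its cost is the minimum of $g$ over the product of their closed cells. By inclusion–exclusion, all $N$ points are free exactly when

$$\sum_{(S_1,\dots,S_N)\in\mathcal S^N}\ \prod_{j=1}^N\mathbf 1[p^j\in R_{S_j}]\equiv1\pmod2 .$$

Each of the $\Lambda=L^N$ summands is a product of one $0/1$ factor per block. Use these factors as the entries of the letter vectors. Lemma 4.1 now proves a).

In case b) we have $n=d$, $\Lambda\le K+1$ and $|\Sigma_t|\le4K+1$. The letter costs were computed in Section 2.4. □

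**Remark.** Some restriction on the gauges is needed even without forbidden boxes. Given a graph on the coordinates with edge set $E$, let $Q=[0,1]^d$. Put an attracting facility with gauge $l_1$ at the origin. Put a repelling facility there too, with the gauge given by the formula $l_1(X)+\sum_{ij\in E}|x_i-x_j|$. For weights $1$ and $-1$, minimizing $f$ is the maximum cut problem.

## 5 Other forbidden regions

Both assumptions on the forbidden region matter: bounded depth, and the shape of a box. In this section all forbidden sets are open and $\mathcal F$ is the complement of their union.

**Theorem 5.1.** *Let $d$ be part of the input and let $Q=\mathbb R^d$. The following hold for the $l_1$ distance and three existing facilities with weights $1,1,-1$.*

**a)** *With forbidden boxes of unbounded depth, the problem is strongly NP-hard.*

**b)** *Under the Exponential Time Hypothesis there is a $\delta>0$ such that, for every sufficiently large fixed $c$, instances of length $\ell$ with boxes of depth at most $c$ cannot be solved in time $O(\ell^{\delta c})$.*

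**c)** *With pairwise disjoint convex polytopes given by inequalities, the problem is strongly NP-hard.*

**d)** *With a single forbidden half-space, the problem is NP-hard.*

**Proof.** We use Example 3.1. For a) to c) put $\tau=0$. By (3.3), the optimal value is $C$ exactly when some $0/1$ point is feasible. Take a 3-CNF formula with $r$ clauses and $d\le3r$ variables.

a), b) Divide the clauses into $c$ groups of size at most $\lceil r/c\rceil$. For each group, consider every assignment to its variables that violates one of its clauses. Forbid the box with side $(z_i-\frac13,z_i+\frac13)$ for each assigned value $z_i$, and side $(-1,2)$ in all other coordinates.

Boxes from the same group are disjoint, so the depth is at most $c$. There are at most $c\,8^{\lceil r/c\rceil}$ boxes. The feasible $0/1$ points are the satisfying assignments. Taking $c=r$ proves a).

By the sparsification lemma [14], the hypothesis gives an $\eta>0$ such that 3-SAT cannot be decided in time $O(2^{\eta r})$. For fixed $c$, our instance has length and construction time $r^{O(1)}8^{r/c}$. If $c\ge4/\eta$, an $O(\ell^{\eta c/4})$ algorithm would decide satisfiability in time $r^{O(1)}2^{3\eta r/4}$. This proves b).

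c) Let $\sigma_j(X)$ be the sum of the literals of clause $j$, where a negated variable is read as $1-x_i$. Forbid the polytopes

$$R_j=\{X\in(-1,2)^d:\ \sigma_j(X)<\tfrac13,\ \ \sigma_k(X)>\tfrac23\text{ for all }k<j\}.$$

Even their closures are disjoint. A $0/1$ point lies in $R_j$ exactly when clause $j$ is the first one it violates.

d) Take a Subset Sum instance with positive integers $a_1,\dots,a_d$ and target $\beta$. Put $\varepsilon=1/(2\max_i a_i)$ and $\tau=\varepsilon a$, and forbid the half-space $\langle a,X\rangle<\beta$. For feasible $X$ and any $Z\in\{0,1\}^d$,

$$\langle\tau,Z\rangle+l_1(X-Z)\ \ge\ \langle\tau,X\rangle+\tfrac12\,l_1(X-Z)\ \ge\ \varepsilon\beta .$$

Equality holds throughout exactly when $X=Z$ and $\langle a,Z\rangle=\beta$. The minimum of $f$ on $\mathcal F$ is attained, so it equals $C+\varepsilon\beta$ exactly when the instance is solvable. □

## 6 Conclusions

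For rectilinear gauges and forbidden boxes of bounded depth, the restricted Weber problem with attraction and repulsion has a dominating set of size polynomial in the dimension and the number of boxes. The set is valid for every nondecreasing function of the coordinate costs. Unbounded overlap, or convex polytopes in place of boxes, makes the problem NP-hard.

The constant $13$ has not been optimized. For disjoint boxes, the true growth lies between the cubic lower bound of Example 3.3 and the bound of Theorem 3.7. We also do not know whether a polynomial bound holds when the sides of the boxes are arbitrary sets. Our proof uses intervals to limit each coordinate to two guards, whereas Algorithm 4.1 needs no such restriction.
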